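# Cubic convergence at nearly optimal bit cost for inverse eigenvalue problems with multiple eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Li and Zhang proved that the two-step Ulm-Chebyshev-like Cayley transform method for the symmetric inverse eigenvalue problem of order $n$ is locally cubically convergent if all relative generalized Jacobians at a solution are nonsingular. This hypothesis fails for generic problems with one double eigenvalue, and each iteration forms a Jacobian, at a cost of order $n^4$ for dense data. We give a version of the method that forms no Jacobian after the start. For arbitrary multiplicities, and with rounding errors, it converges cubically near every solution whose condition number $\kappa_*$ is finite. The radius of convergence is at least $\gamma/(512\kappa_*)$, where $\gamma$ is the least gap between distinct prescribed eigenvalues, and this is optimal up to a constant factor. Suppose that low-precision initial data are given, that the data, $1/\gamma$ and the condition numbers are polynomially bounded in $n$, and that $N$ exceeds a constant multiple of $\log n$. Then $N$ binary digits of the solution cost $O(n^3N\log^2(nN))$ bit operations, while every deterministic algorithm needs $\Omega(n^3N)$ in the worst case.

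**Keywords:** inverse eigenvalue problems; multiple eigenvalues; Ulm-Chebyshev-like method; Cayley transform; cubic convergence; bit complexity

**Mathematics Subject Classification:** 15A18, 65F15, 65F18, 65Y20

## 1. Introduction

Given real symmetric matrices $A_0,\dots,A_n$ of order $n$, put

$$A(c)=A_0+\sum_{j=1}^n c_jA_j,\qquad c\in\mathbb R^n,$$

and write $\lambda_1(c)\le\dots\le\lambda_n(c)$ for the eigenvalues of $A(c)$. For prescribed numbers $\lambda_1^*\le\dots\le\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a zero $c^*$ of

$$f(c)=(\lambda_1(c)-\lambda_1^*,\dots,\lambda_n(c)-\lambda_n^*)^T. \tag{1.1}$$

Problems of this form arise in vibration analysis, spectroscopy and inverse Sturm-Liouville theory; see [1].

The Cayley transform method is due to Friedland, Nocedal and Overton [2]. They also showed that a multiple eigenvalue imposes one equation for each entry of a symmetric diagonal block. Since $f$ is in general not differentiable in this case, Sun and Sun [3] introduced the relative generalized Jacobian $\partial_{Q|S}f$, where $S$ is the set of $c$ for which $A(c)$ has simple eigenvalues. Much later work assumes that

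$$c^*\in\operatorname{cl}S\quad\text{and every matrix in }\partial_{Q|S}f(c^*)\text{ is nonsingular.} \tag{H}$$

Shen, Li and Jin [4] obtained a quadratically convergent Ulm-like method under this hypothesis, and Aishima [5] gave a quadratically convergent method for arbitrary multiplicities. Newton-type methods are also available for the least squares formulation [6] and for the intersection of a manifold with an affine space [7].

Cubic convergence was obtained for distinct eigenvalues in [8, 9], and for multiple eigenvalues by Wang and Shen [10] and by Ma, Li and Zhang [11]. The method of [11], which we call Algorithm I, is built on the Ulm-Chebyshev iteration [12]. Theorem 4.1 of [11] states that, for one multiple eigenvalue and under (H), Algorithm I is locally cubically convergent in the root sense. A recent variant for singular values [13] removes the Cayley transforms but still forms a Jacobian in each iteration.

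This theorem has three limitations. Hypothesis (H) generically fails when there is one double eigenvalue (Example 6.1). The radius of convergence involves powers of $n$ and unspecified constants. Finally, the cost is far above the size of the data, and large general problems are left open in [11].

To see the last point, note that an iteration which triples the number of correct digits must be run at increasing precision. To reach $N$ digits, Algorithm I forms its last Jacobian with about $n^4$ multiplications of $\Theta(N)$-digit numbers. Fast rectangular matrix multiplication [14] lowers the exponent only to about $3.25$. The relevant data consist of about $n^3N$ digits.

In this paper, we address all three points with one method, Algorithm II, which contains Algorithm I as a special case.

- **Hypothesis.** Algorithm II converges cubically, for arbitrary multiplicities and with rounding errors, near every solution with a finite condition number $\kappa_*$. This means that $\|c-c^*\|=O(\|f(c)\|)$ near $c^*$, and it is strictly weaker than (H). For generic problems, Algorithm I itself converges cubically from all sufficiently close points of almost every ray from $c^*$.
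- **Radius.** It suffices that $\|A(c^0)-A(c^*)\|_F\le\gamma/(512\kappa_*)$. The constant does not depend on $n$, and no method can replace $512$ by $\sqrt2$.
- **Cost.** Given the initial data, and for polynomially bounded data and condition numbers, $N\gtrsim\log n$ digits cost $O(n^3N\log^2(nN))$ bit operations. This is optimal up to the logarithmic factor. If the entries of $A_1,\dots,A_n$ have few digits and $N$ is large, the cost falls to that of one product of $N$-digit matrices, again up to logarithms.

The saving comes from unrolling the Chebyshev update as a ternary recursion and running each level at its own precision. Recursive refinement with graded precision is a known device. For a fixed linear system it is the binary cascade of Kiełbasiński [15]. It is related to Dixon's lifting [16] and to relaxed lifting for power series and $p$-adic systems [17, 18]. Here it is combined with the changing Jacobians and approximate eigenvectors of the Cayley transform method. We know of no earlier bound for the IEP that is nearly linear in $n^3N$.

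Section 2 contains notation and perturbation estimates, and Section 3 describes the method. Convergence and complexity are analyzed in Sections 4 and 5. Examples are given in Section 6.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Put

$$\Lambda^*=\operatorname{Diag}(\lambda^*),\qquad \mathcal Ah=\sum_{j=1}^nh_jA_j.$$

We assume that $A_1,\dots,A_n$ are linearly independent, which (H) implies. We also assume that the $\lambda_i^*$ are not all equal, since otherwise the IEP is a linear system. Let $\gamma$ be the least gap between distinct values $\lambda_i^*$.

Let $\mathcal Q(c)$ be the set of orthogonal $P$ with $P^TA(c)P=\operatorname{Diag}(\lambda_1(c),\dots,\lambda_n(c))$. Throughout, $c^*$ is a solution. We use the Hoffman-Wielandt inequality: the ordered spectra of symmetric matrices $X,X'$ differ by at most $\|X-X'\|_F$ in the Euclidean norm.

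### 2.1. Relative generalized Jacobian and block Jacobian

For an orthogonal $P=[p_1,\dots,p_n]$, let $\hat J(P)$ be the square matrix with entries $p_i^TA_jp_i$. The set $\partial_{Q|S}f(c^*)$ consists of all limits of $\hat J(P)$ with $P\in\mathcal Q(c)$, $c\in S$ and $c\to c^*$.

Let $\mathcal D$ be the projection that keeps the entries $(i,j)$ of a symmetric matrix with $\lambda_i^*=\lambda_j^*$ and sets the others to zero. Its range $\mathbb D$ consists of block diagonal matrices. Define

$$F(c,P)=\mathcal D(P^TA(c)P)-\Lambda^*,\qquad J(P)h=\mathcal D\big(P^T(\mathcal Ah)P\big).$$

We call $J(P):\mathbb R^n\to\mathbb D$ the block Jacobian. The diagonal of $J(P)h$ is $\hat J(P)h$.

We use the norms

$$|h|=\|\mathcal Ah\|_F/\gamma\quad(h\in\mathbb R^n),\qquad |X|=\|X\|_F/\gamma\quad(X\in\mathbb D),$$

and also write $|\cdot|$ for the induced operator norms. For orthogonal $P,P'$,

$$|J(P)|\le1,\qquad |J(P)-J(P')|\le2\|P-P'\|_F. \tag{2.1}$$

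The condition number of $c^*$ is

$$\kappa_*=\sup_{h\ne0}\frac{|h|}{|J(Q)h|}\in[1,\infty],\qquad Q\in\mathcal Q(c^*). \tag{2.2}$$

It does not depend on $Q$, because two choices differ by a block diagonal orthogonal factor. It is finite if $\hat J(Q)$ is nonsingular for at least one $Q\in\mathcal Q(c^*)$. In particular, (H) implies $\kappa_*<\infty$.

### 2.2. Preliminary results

For orthogonal $P$, put

$$R(P)=P^TA(c^*)P-\Lambda^*,\qquad e(P)=\|R(P)\|_F/\gamma,\qquad \sigma=\max\{1,\|\Lambda^*\|/\gamma\}.$$

Then

$$F(c,P)=J(P)(c-c^*)+\mathcal DR(P),\qquad |e(P)-e(P')|\le2\sigma\|P-P'\|_F. \tag{2.3}$$

As in [2], the Cayley step is

$$\mathcal C(c,P)=P\big(I+\tfrac12Y\big)\big(I-\tfrac12Y\big)^{-1},\qquad
Y_{ij}=\begin{cases}\dfrac{p_i^TA(c)p_j}{\lambda_j^*-\lambda_i^*},&\lambda_i^*\ne\lambda_j^*,\\[2mm] 0,&\lambda_i^*=\lambda_j^*.\end{cases} \tag{2.4}$$

Since $Y$ is skew-symmetric, $\mathcal C(c,P)$ is orthogonal. In the proofs of this section we scale the problem so that $\gamma=1$.

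**Lemma 2.1.** *If $e(P)\le1/2$, then $|\mathcal DR(P)|\le2e(P)^2$.*

*Proof.* Write $R=R(P)$. Let $\mu$ be a prescribed eigenvalue, let $\alpha=\{i:\lambda_i^*=\mu\}$, and let $\beta$ be the complement of $\alpha$. The matrix $M=\Lambda^*+R-\mu I$ has rank $\#\beta$. Its block $M_{\beta\beta}$ is invertible, with $\|M_{\beta\beta}^{-1}\|\le2$. Hence the Schur complement of this block vanishes:

$$R_{\alpha\alpha}=R_{\alpha\beta}M_{\beta\beta}^{-1}R_{\beta\alpha}.$$

Thus $\|R_{\alpha\alpha}\|_F\le2\|R_{\alpha\beta}\|_F^2$. Summing over the distinct values $\mu$ proves the claim. □

**Lemma 2.2.** *Suppose that $e=e(P)\le1/10$ and $d=|c-c^*|\le1/10$. Then $P^+=\mathcal C(c,P)$ satisfies*

$$\|P^+-P\|_F\le\|Y\|_F\le e+d,\qquad e(P^+)\le2d+4e^2.$$

*Proof.* Put $R=R(P)$, $\Delta=P^T\mathcal A(c-c^*)P$ and $G=(I-\frac12Y)^{-1}$. By (2.4),

$$\Lambda^*Y-Y\Lambda^*=-(I-\mathcal D)(R+\Delta),\qquad \|Y\|_F\le e+d.$$

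Since $\|G\|\le1$ and $P^+-P=PYG$, the first claim follows.

Next, $\Lambda^*=G^T(I+\frac12Y)\Lambda^*(I-\frac12Y)G$. Therefore

$$\begin{aligned}
R(P^+)&=G^T\Big[(I-\tfrac12Y)(\Lambda^*+R)(I+\tfrac12Y)-(I+\tfrac12Y)\Lambda^*(I-\tfrac12Y)\Big]G\\
&=G^T\Big[\mathcal DR-(I-\mathcal D)\Delta+\tfrac12(RY-YR)-\tfrac14YRY\Big]G.
\end{aligned}$$

Lemma 2.1 now gives

$$e(P^+)\le2e^2+d+e(e+d)+\tfrac14e(e+d)^2\le2d+4e^2.\qquad\square$$

**Lemma 2.3.** *If $P\in\mathcal Q(c)$, then $e(P)\le2|c-c^*|$. If $P$ is any orthogonal matrix with $e(P)\le1/10$, then $\|P-Q\|_F\le2e(P)$ for some $Q\in\mathcal Q(c^*)$.*

*Proof.* In the first case $e(P)\le|c-c^*|+\|f(c)\|$, and the Hoffman-Wielandt inequality applies. In the second case, iterate $P\mapsto\mathcal C(c^*,P)$. By Lemma 2.2, each step moves the matrix by at most $e(P)$ and at least halves $e(P)$. The limit is the required $Q$. □

**Lemma 2.4.** *Let $Q\in\mathcal Q(c^*)$.*

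(i) *As $h\to0$, $\|f(c^*+h)\|=\|J(Q)h\|_F+O(\|h\|^2)$. Hence $\kappa_*<\infty$ if and only if $\|c-c^*\|=O(\|f(c)\|)$ near $c^*$.*

(ii) *Fix $h$ such that each block of $J(Q)h$ has simple eigenvalues. Choose $Q_h\in\mathcal Q(c^*)$ so that $J(Q_h)h$ is diagonal, with increasing entries in each block. Then $c^*+sh\in S$ for small $s>0$, and $\hat J(P_s)\to\hat J(Q_h)$ as $s\downarrow0$ for $P_s\in\mathcal Q(c^*+sh)$.*

*Proof.* For $P\in\mathcal Q(c^*+h)$, (2.3) and Lemmas 2.1 and 2.3 give

$$\operatorname{Diag}f(c^*+h)=J(P)h+O(\|h\|^2).$$

Part (i) follows from (2.1) and Lemma 2.3.

For (ii), replace $h$ by $sh$ and divide by $s$. Every limit point $\bar Q$ of $P_s$ belongs to $\mathcal Q(c^*)$ and makes $J(\bar Q)h$ diagonal, with nondecreasing entries in each block. Thus $\bar Q$ equals $Q_h$ up to column signs, which do not affect $\hat J$. Moreover, $f(c^*+sh)/s$ tends to the diagonal of $J(Q_h)h$, so the eigenvalues are simple for small $s$. □

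## 3. The Jacobian-free two-step Ulm-Chebyshev-like Cayley transform method

We make two changes to Algorithm I. The initial approximate inverse $B_0$ may act on whole diagonal blocks. The later Chebyshev matrices are applied to vectors by recursion and are never formed.

Write $T_j=B_0J(P_j)$. A product $T_jx$ requires $\mathcal Ax$, two matrix products and one application of $B_0$. It therefore takes $O(n^3)$ arithmetic operations.

**Algorithm II**

*Step 1.* Take $c^0\in\mathbb R^n$, an orthogonal matrix $P_0$, a linear map $B_0:\mathbb D\to\mathbb R^n$, and numbers $\kappa\ge\max\{1,|B_0|\}$ and $0<q\le1/4$. Put

$$\epsilon_k=\tfrac1{32}\,q^{3^k}. \tag{3.1}$$

*Step 2.* For $k=0,1,\dots$, compute:

(a) $r^k\approx B_0F(c^k,P_k)$ and $y^k\approx c^k-\mathsf S_k(r^k)$;

(b) $\tilde P_k\approx\mathcal C(y^k,P_k)$;

(c) $\tilde r^k\approx B_0F(y^k,\tilde P_k)$ and $c^{k+1}\approx y^k-\mathsf S_k(\tilde r^k)$;

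(d) $P_{k+1}\approx\mathcal C(c^{k+1},\tilde P_k)$.

For vectors, $\approx$ allows any error of $|\cdot|$-norm at most $\epsilon_k^3/\kappa$. For matrices, it allows any orthogonal matrix within Frobenius distance $\epsilon_k^3/(\kappa\sigma)$.

*Procedure $\mathsf S_j$.* Set $\mathsf S_0(r)=r$. For $j\ge1$, start from $x_0=0$, compute

$$x_{i+1}=x_i+\mathsf S_{j-1}(r-T_jx_i+w_i)+w_i',\qquad i=0,1,2, \tag{3.2}$$

and return $x_3$. Here $w_i$ and $w_i'$ are arbitrary errors with $|w_i|,|w_i'|\le\epsilon_{j-1}^3|r|$.

**Remark 3.1.** Suppose that all errors vanish and that $B_0X=\hat B_0\operatorname{diag}(X)$ for a square matrix $\hat B_0$. Then $\mathsf S_j$ is multiplication by a matrix $C_j$, and (3.2) gives

$$C_j=(I+E+E^2)C_{j-1},\qquad E=I-C_{j-1}T_j.$$

Hence the matrices $\hat B_j=C_j\hat B_0$ satisfy

$$\hat B_j=\hat B_{j-1}+\hat B_{j-1}\big(2I-\hat J(P_j)\hat B_{j-1}\big)\big(I-\hat J(P_j)\hat B_{j-1}\big).$$

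This is the Chebyshev update of [11]. With $P_0\in\mathcal Q(c^0)$, Algorithm II then produces exactly the iterates of Algorithm I.

**Remark 3.2.** One call of $\mathsf S_k$ makes $3^{k-j}$ calls of $\mathsf S_j$. Each of these needs only $O(3^j)$ digits of relative accuracy. All levels therefore process about the same total number of digits.

## 4. Convergence analysis

By (3.1),

$$\epsilon_0\le2^{-7},\qquad \epsilon_{k+1}=2^{10}\epsilon_k^3\le\epsilon_k/16. \tag{4.1}$$

We shall prove the following statements by induction:

$$\kappa|c^k-c^*|\le\epsilon_k,\qquad \kappa e(P_k)\le\epsilon_k, \tag{4.2}$$

$$|I-T_k|\le\tfrac1{10},\qquad |\mathsf S_k(T_kx)-x|\le\epsilon_k|x|\quad\text{for all }x. \tag{4.3}$$

The last inequality is meant for every admissible choice of the errors. Applying it to $x+T_k^{-1}v$ shows that (4.3) implies

$$|\mathsf S_k(T_kx+v)-x|\le\epsilon_k|x|+2|v|\quad\text{for all }x,v. \tag{4.4}$$

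**Lemma 4.1.** *If (4.2) and (4.3) hold for $k$, then (4.2) holds for $k+1$, and*

$$\kappa\|P_{k+1}-P_k\|_F\le\tfrac32\epsilon_k,\qquad |T_{k+1}-T_k|\le3\epsilon_k. \tag{4.5}$$

*Proof.* Write $\epsilon=\epsilon_k$. We use $\epsilon\le2^{-7}$ and $\kappa\ge1$ throughout.

By (2.3) and Lemma 2.1,

$$r^k=T_k(c^k-c^*)+v,\qquad \kappa|v|\le2\epsilon^2+\epsilon^3.$$

Hence (4.4) gives

$$\kappa|y^k-c^*|\le\epsilon^2+2(2\epsilon^2+\epsilon^3)+\epsilon^3\le6\epsilon^2.$$

Lemma 2.2 and (2.3) then give

$$\kappa e(\tilde P_k)\le12\epsilon^2+4\epsilon^2+2\epsilon^3\le17\epsilon^2,$$

$$\kappa\|\tilde P_k-P_k\|_F\le\epsilon+6\epsilon^2+\epsilon^3\le1.1\epsilon.$$

By (2.1), $|B_0J(\tilde P_k)-T_k|\le2.2\epsilon$. Using (2.3) and Lemma 2.1 again, we obtain $\tilde r^k=T_k(y^k-c^*)+\tilde v$, where

$$\kappa|\tilde v|\le2.2\epsilon\cdot6\epsilon^2+2(17\epsilon^2)^2+\epsilon^3\le19\epsilon^3.$$

Therefore, by (4.4) and Lemma 2.2,

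$$\kappa|c^{k+1}-c^*|\le6\epsilon^3+38\epsilon^3+\epsilon^3=45\epsilon^3,$$

$$\kappa e(P_{k+1})\le90\epsilon^3+4(17\epsilon^2)^2+2\epsilon^3\le102\epsilon^3.$$

Both bounds are below $\epsilon_{k+1}$. Finally,

$$\kappa\|P_{k+1}-\tilde P_k\|_F\le17\epsilon^2+46\epsilon^3\le0.2\epsilon.$$

This proves the first bound in (4.5), and (2.1) gives the second. □

**Lemma 4.2.** *Suppose that (4.3) holds for $k$, that $|T_{k+1}-T_k|\le3\epsilon_k$, and that $|I-T_{k+1}|\le1/10$. Then (4.3) holds for $k+1$.*

*Proof.* Write $\epsilon=\epsilon_k$. Let $r=T_{k+1}x$, so that $|r|\le1.1|x|$, and put $z_i=x-x_i$ in (3.2). The argument passed to $\mathsf S_k$ is $T_kz_i+v_i$, where

$$v_i=(T_{k+1}-T_k)z_i+w_i.$$

By (4.4),

$$|z_{i+1}|\le\epsilon|z_i|+2\big(3\epsilon|z_i|+\epsilon^3|r|\big)+\epsilon^3|r|\le7\epsilon|z_i|+3.3\epsilon^3|x|.$$

Since $z_0=x$,

$$|z_3|\le\big(343+3.3(1+7\epsilon+49\epsilon^2)\big)\epsilon^3|x|\le\epsilon_{k+1}|x|.\qquad\square$$

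**Theorem 4.1.** *Let $c^*$ be a solution of the IEP, with arbitrary multiplicities. Suppose that*

$$\kappa|c^0-c^*|\le\epsilon_0,\qquad \kappa e(P_0)\le\epsilon_0,\qquad |I-B_0J(P_0)|\le\epsilon_0. \tag{4.6}$$

*Then, for every admissible choice of errors in Algorithm II, there is $\bar P\in\mathcal Q(c^*)$ such that*

$$\|A(c^k)-A(c^*)\|_F\le\frac{\gamma}{32\kappa}\,q^{3^k},\qquad \|P_k-\bar P\|_F\le\frac1{16\kappa}\,q^{3^k}\qquad(k\ge0).$$

*Proof.* Since $\mathsf S_0$ is the identity, (4.6) gives (4.2) and (4.3) for $k=0$. Suppose that they hold up to $k$. Lemma 4.1 gives (4.2) for $k+1$. Together with (4.1), it also gives

$$|I-T_{k+1}|\le\epsilon_0+3\sum_{i\le k}\epsilon_i\le4.2\,\epsilon_0<\tfrac1{10}.$$

Lemma 4.2 completes the induction.

The first estimate of the theorem is contained in (4.2). By (4.5), $P_k$ converges to an orthogonal matrix $\bar P$, with $\kappa\|P_k-\bar P\|_F\le1.6\epsilon_k$. By (4.2), $e(\bar P)=0$, so $\bar P\in\mathcal Q(c^*)$. □

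**Corollary 4.1.** *Suppose that $\kappa_*<\infty$ and*

$$\|A(c^0)-A(c^*)\|_F\le\frac{\gamma}{512\,\kappa_*}. \tag{4.7}$$

*Let $P_0\in\mathcal Q(c^0)$. Then $J(P_0)$ is injective. If $B_0$ is its least squares left inverse, then (4.6) holds with $\kappa=\frac32\kappa_*$ and $q=\frac14$, and Algorithm II converges cubically to $c^*$.*

*Proof.* By Lemma 2.3, $e(P_0)\le1/(256\kappa_*)$. By the same lemma and (2.1), some $Q\in\mathcal Q(c^*)$ satisfies $|J(P_0)-J(Q)|\le1/(64\kappa_*)$. Hence

$$|J(P_0)h|\ge\frac{63}{64\kappa_*}|h|.$$

Since $J(P_0)B_0$ is an orthogonal projection, $|B_0|\le\frac{64}{63}\kappa_*<\kappa$. The three quantities in (4.6) are at most $3/1024$, $3/512$ and $0$, while $\epsilon_0=1/128$. □

The theorem also gives new information about the unmodified method. In the next statement, Algorithm I uses (2.4) for an arbitrary pattern of multiplicities. Fix $Q\in\mathcal Q(c^*)$, and let $\chi(h)\in\mathbb R^n$ list the non-leading coefficients of the characteristic polynomials of the blocks of $J(Q)h$.

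**Corollary 4.2.** *Let $P_0\in\mathcal Q(c^0)$ and $\hat J_0=\hat J(P_0)$.*

(i) *Suppose that $\hat J_0$ is nonsingular, and put $\kappa_0=\max_{h\ne0}\|\mathcal Ah\|_F/\|\hat J_0h\|$. If $\|A(c^0)-A(c^*)\|_F\le\gamma/(256\kappa_0)$, then Algorithm I with $\hat B_0=\hat J_0^{-1}$ converges cubically to $c^*$.*

(ii) *Under (H), Algorithm I converges cubically whenever $c^0\in S$ and both $\|c^0-c^*\|$ and $\|I-\hat B_0\hat J_0\|$ are sufficiently small. This is the theorem of [11].*

(iii) *If $\det\chi'\not\equiv0$, then for almost every $h$, part (i) applies to $c^0=c^*+sh$ for all sufficiently small $s>0$.*

*Proof.* Part (i) follows from Remark 3.1, Lemma 2.3 and Theorem 4.1, with $\kappa=\kappa_0$ and $q=1/4$.

Under (H), the matrices $\hat J_0^{-1}$ exist and are bounded for $c^0\in S$ near $c^*$. Otherwise a subsequence of the bounded matrices $\hat J_0$ would converge to a singular element of $\partial_{Q|S}f(c^*)$. Thus $\kappa$ can be chosen independently of $c^0$, and (4.6) holds. This proves (ii).

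For (iii), the polynomial $\det\chi'$ is nonzero at almost every $h$. Fix such an $h$. Suppose that a block $X(h)$ of $J(Q)h$ had a multiple eigenvalue $\nu$. Then the adjugate of $\nu I-X(h)$ would vanish, and so would the derivative of $\det(\nu I-X(\cdot))$ at $h$. This would be a nontrivial relation among the rows of $\chi'(h)$.

Hence all blocks have simple eigenvalues. Near $h$, the map $\chi$ factors through the smooth map that lists these eigenvalues, whose derivative at $h$ is $\hat J(Q_h)$. Therefore $\hat J(Q_h)$ is nonsingular. By Lemma 2.4(ii), $\kappa_0$ stays bounded as $s\downarrow0$, and (i) applies. □

The identity $\det\chi'\equiv0$ is an algebraic condition on the blocks $\mathcal D(Q^TA_jQ)$. It fails when $Q^TA_jQ=e_je_j^T$ for all $j$, where $e_j$ is the $j$th unit vector. Thus the hypothesis of (iii) is generic.

## 5. Complexity analysis

We count bit operations. The multiplicities are given, and the leading $p$ binary digits of a datum can be read at cost $O(p)$. Two $p$-digit numbers can be multiplied or divided to $p$ digits at cost $O(p\log p)$ [19].

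Let $L\ge2$ be a given integer such that

$$n,\quad\kappa,\quad\gamma,\quad\gamma^{-1},\quad\|\lambda^*\|,\quad\|c^0\|,\quad\max_j\|A_j\|_F,\quad\max_{h\ne0}\frac{\|h\|}{\|\mathcal Ah\|_F}$$

are all at most $2^L$. For polynomially bounded data and condition numbers, $L=O(\log n)$.

The initial data $c^0$, $B_0$, $\hat P_0$ have entries with $O(L)$ digits. The matrix $P_0$ is the orthogonal polar factor of $\hat P_0$, and $\|\hat P_0-P_0\|_F\le2^{-L}$. The data of Corollary 4.1 can be rounded to this form, because its proof leaves a margin in every inequality of (4.6). Producing them takes one eigendecomposition, one Jacobian and one left inverse, at an accuracy independent of $N$. This start-up corresponds to Step 1 of [11] and is not counted below.

Let $\omega\in[2,3]$ be such that two integer matrices of order $n$ with $p$-digit entries can be multiplied in $\tilde O(n^\omega p)$ bit operations. For example, $\omega=\log_27$ is admissible [20]. The notation $\tilde O$ hides powers of logarithms.

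**Theorem 5.1.** *Suppose that (4.6) holds with $q=1/4$, and let $N\ge L$.*

(i) *Algorithm II computes $c$ with $\|c-c^*\|\le2^{-N}$ in*

$$O\big(n^3N(L+\log N)\log N\big)$$

*bit operations. The implied constant is absolute.*

(ii) *If the entries of $A_1,\dots,A_n$ are binary numbers with $O(L)$ digits, the same accuracy can be reached in $\tilde O(n^\omega N+n^5L^2)$ bit operations.*

*Proof.* (i) The norms $|\cdot|$ and $\|\cdot\|$ on $\mathbb R^n$ differ by factors $2^{O(L)}$. The number $\sigma$, the entries of $B_0$ and, by Theorem 4.1, all iterates are bounded by $2^{O(L)}$. Hence $K$ iterations suffice, with $3^K=O(N)$.

Put $p_k=C(L+3^k)$ for a sufficiently large absolute constant $C$. An absolute error $2^{-p_k}$ meets all tolerances of iteration $k$. Note that $p_{k+1}\le3p_k$.

*Basic operations.* Each of $B_0F(c,P)$, $T_jx$ and the matrix $Y$ in (2.4) is computed by a bounded number of stages. A stage is a matrix sum or product, an application of $\mathcal A$ or $B_0$, or an entrywise division by numbers of modulus at least $\gamma$. Each stage amplifies absolute errors by at most $2^{O(L)}$. For $p\ge L$, fixed-point arithmetic with $O(p)$ digits therefore gives accuracy $2^{-p}$ at cost $O(n^3p\log p)$.

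*Cayley transforms.* Put $Z=Y/2$. Lemma 2.2 and the proof of Lemma 4.1 give $\|Z\|\le1/4$. Thus $O(\log p)$ factors of

$$(I-Z)^{-1}=\prod_{i\ge0}\big(I+Z^{2^i}\big)$$

give accuracy $2^{-p}$. The powers of $Z$ and the partial products have bounded norms, so $O(p)$ digits again suffice.

*Orthogonality.* Suppose that the computed matrix $\hat P$ is within Frobenius distance $\zeta$ of the exact Cayley step. We define the new iterate $P$ to be the polar factor of $\hat P$. It is the nearest orthogonal matrix to $\hat P$, so it is within $2\zeta$ of the exact step.

When further digits of $P$ are needed, we use

$$P=\hat P(I+E)^{-1/2},\qquad E=\hat P^T\hat P-I.$$

Here $\|E\|\le3\zeta$. The number of digits required is at most a constant multiple of $\log(1/\zeta)$, so a bounded number of terms of the binomial series suffices. A copy of $P_j$ with $O(p_j)$ digits is kept for use in $\mathsf S_j$.

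Apart from its two calls of $\mathsf S_k$, iteration $k$ thus costs $O(n^3p_k\log^2p_k)$.

*The recursion.* A call $\mathsf S_j(r)$ returns $0$ if $r=0$. Otherwise it scales $r$ by a power of two so that the largest entry has modulus in $[1/2,1)$, and it undoes the scaling at the end.

After scaling, $|r|\ge2^{-O(L)}$. The proof of Lemma 4.2 gives $|x_i|\le3|r|$. Hence the tolerances in (3.2) are met in fixed-point arithmetic with $O(p_j)$ digits. Apart from its three recursive calls, $\mathsf S_j$ costs $O(n^3p_j\log p_j)$.

The first $K$ iterations make at most

$$\sum_{k=j}^{K-1}2\cdot3^{k-j}<3^{K-j}$$

calls of $\mathsf S_j$. The total cost is therefore of order

$$n^3\sum_{j<K}\big(3^{K-j}p_j\log p_j+p_j\log^2p_j\big).$$

Now $3^{K-j}p_j=O\big(N(1+L3^{-j})\big)$ and $K=O(\log N)$. The first terms sum to $O(N(L+\log N)\log N)$. The second terms sum to $O((N+L\log N)\log^2N)$, which is of no larger order. This proves (i).

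(ii) Let $j_0=\lceil\log_3(nL)\rceil$. By the count in (i), the first $j_0$ iterations cost $\tilde O(n^4L^2)$. We may assume $K>j_0$.

At this point, form the $n$ columns of $T_{j_0}$ to $O(p_{j_0})$ digits. Since $|I-T_{j_0}|\le1/10$, the product formula above gives its inverse to the same order of accuracy. These computations cost $\tilde O(n^5L)$.

From now on, let $\mathsf S_{j_0}$ be rounded multiplication by this stored inverse. It satisfies (4.3), which is the only property of $\mathsf S_{j_0}$ used in Section 4. Each call costs $\tilde O(n^2p_{j_0})$.

All remaining operations have precision $p\ge nL$. To compute $\mathcal Ax$, split the digits of $x$ into $n$ consecutive groups of length $O(p/n)$. It then suffices to multiply an $n^2\times n$ matrix by an $n\times n$ matrix, both with $O(p/n)$-digit entries, and to add the shifted columns. This amounts to $n$ square products and costs $\tilde O(n^\omega p)$. The same splitting applies to $B_0$, whose entries also have $O(L)$ digits. The other basic operations cost $\tilde O(n^\omega p)$ directly.

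Since $p_j=O(3^j)$ for $j\ge j_0$, each of the $O(\log N)$ remaining levels costs $\tilde O(n^\omega N)$ in total. □

For general real data, the bound in (i) cannot be improved by more than logarithmic factors.

**Theorem 5.2.** *For each $n\ge4$ there is a family of IEPs with a double eigenvalue and common initial data, satisfying (4.6) with $q=1/4$ and $L=O(\log n)$, that has the following property. Every deterministic algorithm that approximates the solution in (4.6) within $2^{-N}$ throughout the family reads, on some member, at least*

$$(n-2)\binom{n-2}{2}\big(N-O(\log n)\big)$$

*digits of the data.*

*Proof.* Let $\theta=2^{-b}$, where $b=12+\lceil3\log_2n\rceil$. Take

$$\lambda^*=(0,0,1,\dots,n-2)^T,\qquad A_0=0,\qquad A_j=e_je_j^T+\Theta_j.$$

Here $\Theta_1=\Theta_2=0$. For $j\ge3$, the matrix $\Theta_j$ is symmetric, its off-diagonal entries with both indices at least $3$ lie in $[\theta,2\theta]$, and its other entries vanish. Then $\gamma=1$ and $\|h\|\le|h|\le2\|h\|$.

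Consider the box

$$\mathcal K=\{c:\ c_1=c_2=0,\ |c_j-\lambda_j^*|\le\tfrac14\text{ for }j\ge3\}.$$

On $\mathcal K$ we have $\|\sum_jc_j\Theta_j\|_F\le2\theta n^3\le2^{-11}$. By the Hoffman-Wielandt inequality, $c-f(c)$ lies within $2^{-11}$ of $\lambda^*$. Its first two components vanish. Thus $c\mapsto c-f(c)$ maps $\mathcal K$ into itself, and Brouwer's theorem gives a solution $c^*\in\mathcal K$ with $\|c^*-\lambda^*\|\le2^{-11}$.

Take $c^0=\lambda^*$, $P_0=I$, $B_0=\operatorname{diag}$ and $\kappa=2$. The quantities in (4.6) are at most $2^{-9}$, $2^{-9}$ and $0$. By Theorem 4.1, only one solution can satisfy (4.6).

Run the algorithm on the member whose variable entries all equal $\theta$. Suppose that it does not read digit $s>b$ of some variable entry in the upper triangle of $A_j$. Change this digit from $0$ to $1$. This gives another member $\tilde A$, with solution $\tilde c$, on which the algorithm returns the same output.

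The matrix $\tilde A(\tilde c)$ arises from $A(\tilde c)$ by adding $\tilde c_j2^{-s}\ge\frac34\,2^{-s}$ to two entries that are at least $\frac34\theta$. Also,

$$\|\tilde A(\tilde c)\|_F=\|A(c^*)\|_F=\|\lambda^*\|\le n^{3/2}.$$

Consequently,

$$\theta2^{-s}\le\|A(c^*)\|_F^2-\|A(\tilde c)\|_F^2\le4n^{3/2}\|c^*-\tilde c\|.$$

If $s<N-b-3-\frac32\log_2n$, then $\|c^*-\tilde c\|>2^{1-N}$, and the common output is wrong for one of the two problems. The algorithm must therefore read all these digits in each of the $(n-2)\binom{n-2}2$ variable entries. □

## 6. Examples

**Example 6.1.** Hypothesis (H) generically fails at a double eigenvalue. Suppose that $\lambda_1^*=\lambda_2^*$ and that the other prescribed eigenvalues are simple. For $Q=[q_1,\dots,q_n]\in\mathcal Q(c^*)$, put

$$u_j=q_1^TA_jq_1-q_2^TA_jq_2,\qquad v_j=2q_1^TA_jq_2.$$

Assume that the vectors $u$ and $v$ are linearly independent, which is a generic condition. The traceless part of the leading block of $J(Q)h$ is

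$$\frac12\begin{pmatrix}u^Th&v^Th\\ v^Th&-u^Th\end{pmatrix},$$

and it takes every possible value as $h$ varies.

Let $Q^\vartheta$ be obtained by rotating $q_1,q_2$ through the angle $\vartheta$. Each $Q^\vartheta$ is then of the form $Q_h$, so Lemma 2.4(ii) gives $\hat J(Q^\vartheta)\in\partial_{Q|S}f(c^*)$ for every $\vartheta$. The matrix $\hat J(Q^{\pi/2})$ is $\hat J(Q^0)$ with its first two rows exchanged. By continuity, $\det\hat J(Q^\vartheta)=0$ for some $\vartheta$. Thus (H) fails, whereas the hypotheses of Corollaries 4.1 and 4.2(iii) hold generically.

**Example 6.2.** Corollary 4.1 can apply even when every square Jacobian at the solution is singular. Let $n=3$, $\lambda^*=(0,0,1)^T$ and

$$A(c)=\begin{pmatrix}c_1&c_2&c_3\\ c_2&-c_1&0\\ c_3&0&1+c_3\end{pmatrix},\qquad c^*=0.$$

The first two rows of $\hat J(Q)$ add up to zero for every $Q\in\mathcal Q(c^*)$. On the other hand,

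$$\|J(Q)h\|_F^2=2h_1^2+2h_2^2+h_3^2,\qquad \|\mathcal Ah\|_F^2=2h_1^2+2h_2^2+3h_3^2.$$

Hence $\kappa_*=\sqrt3$.

**Example 6.3.** The radius (4.7) is optimal up to its constant. Let $n\ge4$, $u>0$ and $\rho=\sqrt{1+u^2}$. Take

$$A(c)=\operatorname{Diag}(c_1,\dots,c_{n-2})\oplus\begin{pmatrix}c_{n-1}&1\\1&c_n\end{pmatrix},\qquad \lambda^*=(-3\rho,\dots,-3\rho,-\rho,\rho)^T.$$

Then $\gamma=2\rho$, and both points $c^\pm=(-3\rho,\dots,-3\rho,\pm u,\mp u)^T$ are solutions. Writing $(h_{n-1},h_n)=(v+w,v-w)$, we have at either solution

$$\|J(Q)h\|_F^2=\sum_{i\le n-2}h_i^2+2v^2+2(u/\rho)^2w^2.$$

Hence $\kappa_*=\rho/u$, which takes every value in $(1,\infty)$ as $u$ varies. The midpoint $c^0$ of the two solutions satisfies

$$\|A(c^0)-A(c^\pm)\|_F=\sqrt2\,u=\frac{\gamma}{\sqrt2\,\kappa_*}.$$

A method started at $c^0$ cannot converge to both solutions. Therefore $512$ cannot be replaced by $\sqrt2$ in (4.7), for any method.

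## 7. Conclusions

The two-step Ulm-Chebyshev-like Cayley transform method, with a block left inverse and implicit Chebyshev matrices, converges cubically near every solution with a finite condition number. Its radius of convergence is optimal up to a constant factor. Given the initial data, its bit cost for polynomially bounded dense problems is optimal up to logarithmic factors.

The results are local and do not cover solutions with $\kappa_*=\infty$, such as nonisolated ones. The saving in cost relies on variable precision, and we have not tested it numerically. It remains open whether dense problems admit a cubically convergent method with $\tilde O(n^3)$ unit-cost arithmetic operations per iteration.
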